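\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dom}{\mathbb{D}}
\newcommand{\cdom}{\overline{\mathbb{D}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ord}{ord}
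\DeclareMathOperator{\diag}{diag}

\title{Generic uniqueness, stability and estimates on the generalization error of PINNs for recovering smooth flows from a single scalar field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics informed neural networks (PINNs) are used to reconstruct fluid flows from images of one scalar, such as a dye. We prove generic uniqueness and conditional H\"older stability for three such inverse problems. The results concern smooth flows with known forces, in any dimension $d\ge2$. They hold inside an arbitrarily small observation window and use no initial, boundary or velocity data. For \emph{every} smooth incompressible Navier--Stokes flow, a randomly perturbed passive scalar almost surely determines the velocity. After a random perturbation of a periodic initial state, the temperature almost surely determines a Boussinesq flow with Prandtl number different from one, and the density gradient almost surely determines a compressible Euler flow. The proofs rest on an abstract framework that turns uniqueness over differential fields into stability. Estimates on the generalization error follow for PINNs with sufficiently many bounded derivatives. The constants are not explicit.
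\end{abstract}

\section{Introduction}
In many experiments in fluid dynamics, the velocity and the pressure are much harder to measure than a scalar carried by the flow. One can image a dye, a contrast agent, the temperature or, by Schlieren photography, the gradient of the density. Inferring the flow from such images is an old inverse problem in meteorology \cite{CHJ}, oceanography \cite{FV} and experimental fluid mechanics \cite{SD}.

\emph{Physics informed neural networks} (PINNs) \cite{RPK} treat it by fitting the images and the governing equations simultaneously. Under the name \emph{hidden fluid mechanics}, Raissi, Yazdani and Karniadakis \cite{RYK} computed two- and three-dimensional Navier--Stokes flows from the concentration of a dye. Related computations use the temperature in a buoyant flow \cite{Cai}, or the density gradient, with some pressure data, in a gas \cite{MJK}.

Mishra and Molinaro \cite{MM} explained the accuracy of PINNs for data assimilation by \emph{conditional stability}: if the inverse problem is conditionally stable, a well-trained network has a small generalization error. They verified this for four linear PDEs. They also singled out the nonlinear computations of \cite{RYK,MJK} as successes that their examples do not cover.

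Nonlinearity is not the only obstacle. Unique continuation estimates for the Navier--Stokes equations, such as those in \cite{ILY}, start from a set on which the velocity is known, and here there is no such set. If two velocity fields transport the same scalar $c$, their difference $w$ satisfies
\begin{equation}\label{eq:tangent}
w\cdot\nabla c=0,\qquad \dv w=0 .
\end{equation}
In two dimensions, this makes the stream function of $w$ constant along level curves of $c$. In that case a reconstruction formula is given in \cite{SRMH}, and Burman, Gillissen and Oksanen \cite{BGO} proved uniqueness and H\"older stability. Theirs is the closest earlier result. In three dimensions, every field $\nabla c\times\nabla\psi$ solves \eqref{eq:tangent}, so an arbitrary function of space and time is left free. One can remove this freedom by observing several independent scalars \cite{BGK,Th}. For a single scalar, we are not aware of a uniqueness theorem in three dimensions.

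Does one scalar determine the flow? We show that \emph{generically it does, locally and stably}. In the following statements, $d\ge2$, all fields are smooth and the forces are known. The flow is recovered in the observation window, and stability is conditional on bounds for finitely many derivatives.
\begin{itemize}
\item For every Navier--Stokes flow, and for almost every random perturbation of the dye, the dye determines the velocity and its own diffusivity with H\"older stability (Theorem \ref{thm:ns}). The perturbation may be arbitrarily small, but it cannot be omitted.
\item If the viscosity is known and differs from the diffusivity, every H\"older exponent below one is attained under sufficiently many derivative bounds. If the two are equal, exponents above $1/2$ can fail (Remark \ref{rem:sharp}).
\item For almost every random perturbation of a periodic initial state, the temperature determines a Boussinesq flow with known and distinct viscosity and diffusivity (Theorem \ref{thm:bq}). Likewise, the density gradient determines a shock-free flow of an ideal gas (Theorem \ref{thm:eu}).
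\end{itemize}
Each result yields an estimate on the generalization error of PINNs.

The mechanism is a comparison of dispersion relations. If a second flow explained every dye field, it would have to respond to each small ripple in the dye. Its response would then follow the dynamics of the dye and those of the fluid at the same time, and we show that this is impossible. We make the argument exact in differential algebra, and then convert it into an inequality.

Section \ref{sec:2} develops the abstract framework. Sections \ref{sec:3}, \ref{sec:4} and \ref{sec:5} apply it to the Navier--Stokes, Boussinesq and compressible Euler equations. Section \ref{sec:6} discusses the limitations.

\section{An abstract framework for inverse problems with hidden fields}\label{sec:2}
\subsection{The underlying abstract PDE}
The observation window is a bounded Lipschitz domain $\dom\subset\R^{d+1}$ with points $z=(t,x)$. The operators $\nabla,\Delta,\dv$ act in $x$, and $\curl w=(\partial_iw_j-\partial_jw_i)_{i,j}$. We write $|V|_{n,z}$ for the largest modulus at $z$ of a space-time derivative of $V$ of order at most $n$. Norms of functions are taken over $\dom$.

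\subsubsection{The inverse problem}
We consider three vector-valued functions. The function $h$ is fixed and arbitrary, $\varphi$ is the part of the true state that will be generic, and $V$ contains all other unknowns, including a competing reconstruction. Let
\[
\cG(h,\varphi,V),\qquad \Lambda(h,\varphi,V)
\]
be finite families of polynomials in these functions and their derivatives, with coefficients in a countable field $\Bbbk_0\subset\R$. The system $\cG=0$ expresses the PDEs and the agreement with the data. The family $\Lambda$ measures the error of the reconstruction.

By a \emph{differential field} we mean a field $K\supset\Bbbk_0$ with commuting derivations $\partial_t,\partial_1,\dots,\partial_d$ that vanish on $\Bbbk_0$. Suppose that $h,\varphi,V$ have entries in $K$. Let $F$ be the subfield generated by $\Bbbk_0$ and all space-time derivatives of $h$. We call $\varphi$ \emph{generic} if its purely spatial derivatives $\partial_x^\alpha\varphi_l$, $|\alpha|\ge0$, are algebraically independent over $F$.

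\begin{assumption}\label{ass:H}
In every differential field, if $\varphi$ is generic and $\cG(h,\varphi,V)=0$, then $\Lambda(h,\varphi,V)=0$.
\end{assumption}

\subsubsection{Random states}
List the derivatives $\partial_x^\alpha\varphi_l$ as $\varphi^{[1]},\varphi^{[2]},\dots$, with $|\alpha|$ nondecreasing.

\begin{definition}\label{def:nd}
A random function $\varphi\in C^\infty(\cdom)$ is \emph{non-degenerate} if for every $k$ there is a deterministic constant $C_k$ such that $\|\varphi\|_{C^k}\le C_k$ and, for every $z\in\cdom$, the vector $(\varphi^{[1]}(z),\dots,\varphi^{[k]}(z))$ has a density bounded by $C_k$.
\end{definition}

\begin{lemma}\label{lem:nd}
Let $a\mapsto\varphi_a\in C^\infty(\cdom)$ and its partial derivatives in each $a_j$ be continuous on $[-1,1]^{\mathbb N}$, with the product topology. Suppose that for all $a,z,k$ the vectors $\partial_{a_j}(\varphi_a^{[1]}(z),\dots,\varphi_a^{[k]}(z))$, $j\in\mathbb N$, span $\R^k$. If the $a_j$ are independent and uniformly distributed, then $\varphi_a$ is non-degenerate.
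\end{lemma}
\begin{proof}
The $C^k$ bounds follow from compactness. Given $k$ and a point $(a,z)$, select $k$ parameters for which the Jacobian matrix $J_0$ is invertible. On a small box-shaped neighbourhood of $(a,z)$, this matrix stays within $1/(2\|J_0^{-1}\|)$ of $J_0$. There, with $z$ and the other parameters frozen, the map into $\R^k$ is injective and its Jacobian determinant is bounded away from zero. By Fubini's theorem, the neighbourhood contributes a bounded density. Finitely many such neighbourhoods cover $[-1,1]^{\mathbb N}\times\cdom$.
\end{proof}

\subsubsection{Literature on the method}
Differential algebra is a standard tool for the observability and identifiability of ordinary differential equations \cite{DF,LG}. Linearization by K\"ahler differentials goes back to Johnson \cite{Jo}. Algebraic elimination, in a dual form, was used to control the Navier--Stokes equations in \cite{CL}. Almost sure injectivity of observations, and H\"older inverses obtained by a Borel--Cantelli argument, are familiar from the embedding theory of finite-dimensional sets \cite{SYC,HK}. Here the competitors form an infinite-dimensional set. We handle them with Robinson's field of asymptotic numbers \cite{LR}.

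\subsection{An abstract conditional stability estimate}
\begin{theorem}\label{thm:abs}
Under Assumption \ref{ass:H}, there is an integer $n$, depending only on $\cG$ and $\Lambda$, with the following property. Let $h\in C^\infty(\cdom)$ and let $\varphi$ be non-degenerate. Then, almost surely, for every $M$ there is a constant $C$ such that
\begin{equation}\label{eq:abs}
|\Lambda(h,\varphi,V)(z)|\le C\,|\cG(h,\varphi,V)|_{n,z}^{1/n}
\end{equation}
for every $z\in\cdom$ and every $V$ that is smooth near $z$ with $|V|_{n,z}\le M$.
\end{theorem}

\begin{proof}
A \emph{test} consists of indices $i_1<\dots<i_{d+2}$ and polynomials $P_1,\dots,P_{d+2}$ over $\Bbbk_0$. Here $P_j$ depends on finitely many derivatives of $h$ and on variables $X_1,\dots,X_{i_j}$. We put $P_j'=\partial P_j/\partial X_{i_j}$ and evaluate these polynomials at $X_i=\varphi^{[i]}$. For real functions, we say that the test is \emph{triggered at $z$ at level $\eta$} if
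\[
|P_j(z)|\le\eta^{d+3}\quad\text{and}\quad|P_j'(z)|\ge\eta\qquad\text{for } j=1,\dots,d+2 .
\]
There are countably many tests, and we fix an enumeration of them.

\medskip\noindent\emph{Step 1: formal solutions.} Let $L\supset\Bbbk_0$ be a field, and let $h,\varphi,V$ have entries in $L[[t,x]]$ and solve $\cG=0$. Suppose that no test satisfies $P_j=0$ and $P_j'\ne0$ at the origin for all $j$. We claim that $\Lambda=0$.

Let $\Bbbk_1$ be generated over $\Bbbk_0$ by the Taylor coefficients of $h$, and put $b_i=\varphi^{[i]}(0)$. Suppose that $b_i$ is algebraic over $\Bbbk_1(b_1,\dots,b_{i-1})$. Clearing denominators in its minimal polynomial gives a polynomial $P$ with $P=0$ and $\partial P/\partial X_i\neq0$ at the origin. By hypothesis, this happens for at most $d+1$ indices. Hence, for some $r$, the $b_i$ of order at least $r$ are algebraically independent over the field $\Bbbk_2$ generated by $\Bbbk_1$ and the $b_i$ of order less than $r$.

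By Assumption \ref{ass:H}, it suffices to show that $\varphi$ is generic in the fraction field of $L[[t,x]]$. If it is not, a nonzero polynomial with coefficients in $\Bbbk_1[[t,x]]$ vanishes at $(\partial_x^\alpha\varphi)_{|\alpha|\le k}$ for some $k$. Divide it by the largest possible power of $t$ and set $t=0$. This gives a nonzero polynomial $P_0$ over $\Bbbk_1[[x]]$ with
\begin{equation}\label{eq:P0}
P_0\big((\partial_x^\alpha\varphi(0,\cdot))_{|\alpha|\le k}\big)=0 .
\end{equation}
Each Taylor coefficient of \eqref{eq:P0} is a polynomial relation over $\Bbbk_2$ between independent elements, so it holds identically. Thus \eqref{eq:P0} remains true if $\varphi(0,\cdot)$ is replaced by $\varphi_0+x_1^r\psi$. Here $\varphi_0$ is the Taylor polynomial of $\varphi(0,\cdot)$ of degree less than $r$, and $\psi$ is any vector of rational polynomials of degree at most $k$.

The linear map from the coefficients of $\psi$ to $(\partial_x^\alpha(x_1^r\psi))_{|\alpha|\le k}$ is invertible over $\Q(x)$. Indeed, it is the product of two triangular matrices, with diagonal entries $\alpha!$ and $x_1^r$. So $P_0$, composed with an invertible affine map, vanishes at all rational points. This forces $P_0=0$, a contradiction.

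\medskip\noindent\emph{Step 2: approximate solutions.} We claim that there is an integer $n$, at least the order of $\Lambda$, with the following property. Whenever $0<\eta<1/n$ and smooth real functions satisfy
\begin{equation}\label{eq:approx}
|(h,\varphi,V)|_{n,z}\le\eta^{-1},\qquad|\Lambda(z)|\ge\eta,\qquad|\cG|_{n,z}\le\eta^n,
\end{equation}
one of the first $n$ tests is triggered at $z$ at one of the levels $\eta,\eta^2,\dots,\eta^n$.

Otherwise, choose for each large $n$ a counterexample, with parameter $\eta_n$ and point $z_n$. Fix a non-principal ultrafilter, and say ``for most $n$'' for membership in it. Let $\mathcal O$ be the ring of real sequences $(a_n)$ such that, for some $k$, $|a_n|\le\eta_n^{-k}$ for most $n$. Let $\mathcal N$ be the ideal of those such that, for every $k$, $|a_n|\le\eta_n^k$ for most $n$. A sequence in $\mathcal O\setminus\mathcal N$ satisfies $|a_n|>\eta_n^k$ for some $k$ and most $n$. Therefore $L=\mathcal O/\mathcal N$ is a field, and it contains $\R$.

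Each fixed derivative of the counterexamples, evaluated at $z_n$, defines an element of $L$. Let $h,\varphi,V$ be the formal series over $L$ with these derivatives at the origin. The quotient map is a ring homomorphism, so \eqref{eq:approx} gives $\cG=0$ and $\Lambda\ne0$. By Step 1, some test has $P_j=0$ and $P_j'\neq0$ in $L$ for all $j$. Hence, for some $k$ and most $n$, this test is triggered at $z_n$ at level $\eta_n^k$. This is a contradiction once $n$ exceeds both $k$ and the number of the test.

\medskip\noindent\emph{Step 3: almost surely, each test is triggered nowhere in $\cdom$ at all sufficiently small levels.} Fix a test and a small dyadic number $s$. Take a net in $\cdom$ of mesh $s^{d+3}$, with at most $Cs^{-(d+3)(d+1)}$ points. The functions $P_j,P_j'$ are Lipschitz in $z$ with a deterministic constant. So, if the test is triggered somewhere at a level in $[s/2,s]$, then at some point of the net
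\begin{equation}\label{eq:net}
|P_j|\le Cs^{d+3},\qquad |P_j'|\ge s/4\qquad\text{for all } j .
\end{equation}
For fixed $X_1,\dots,X_{i_j-1}$, the polynomial $P_j$ has a bounded number of intervals of monotonicity in $X_{i_j}$. Hence the $j$-th condition confines $X_{i_j}$ to a set of measure at most $Cs^{d+2}$. By Definition \ref{def:nd} and Fubini's theorem, \eqref{eq:net} has probability at most $Cs^{(d+2)^2}$ at each point. Since $(d+2)^2-(d+3)(d+1)=1$, the union over the net has probability at most $Cs$. The Borel--Cantelli lemma proves the assertion.

\medskip\noindent\emph{Conclusion.} By Step 3, we can almost surely choose $\eta_0<1/n$ such that none of the first $n$ tests is triggered at a level at most $\eta_0$. We also require that $\eta_0^{-1}$ exceed $M+\|h\|_{C^n}+\|\varphi\|_{C^n}$. Step 2 then gives
\[
\min\{|\Lambda(z)|,\eta_0\}^n\le|\cG|_{n,z}.
\]
As $|\Lambda(z)|$ is bounded in terms of $M,h,\varphi$, this implies \eqref{eq:abs}.
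\end{proof}

\subsection{A tool for verifying the assumption}\label{sec:tool}
Let $F\subset K$ be differential fields. Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $F$, with universal derivation $\dd:K\to\Omega$. Elements of $K$ are algebraically independent over $F$ if and only if their differentials are linearly independent \cite[Theorem 16.14]{Ei}. The derivations of $K$ act on $\Omega$ and commute with $\dd$ \cite{Jo}. Thus applying $\dd$ to a PDE linearizes it.

The ring $\cA=K[\partial_1,\dots,\partial_d]$ of spatial differential operators is a Noetherian domain, so it has a skew field of fractions $\cQ$ \cite{GW}. We work in the left $\cQ$-vector space
\[
\cM=\cQ\otimes_{\cA}\Omega .
\]
An element of $\Omega$ vanishes in $\cM$ exactly when a nonzero element of $\cA$ annihilates it. We will use two consequences:
\begin{itemize}
\item if $\varphi$ is generic, the elements $\dd\varphi_l$ are $\cQ$-linearly independent in $\cM$;
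\item if $\partial_1a=0$, then $\dd a=0$ in $\cM$.
\end{itemize}
Differentiating coefficients in time defines a derivation $q\mapsto\dot q$ of $\cA$, and hence of $\cQ$. The operator $\partial_t$ acts on $\cM$, with $\partial_t(qy)=\dot qy+q\,\partial_ty$.

Order and principal symbol extend from $\cA$ to $\cQ$ by
\[
\ord(a^{-1}b)=\ord b-\ord a,\qquad \sigma(a^{-1}b)=\sigma(b)/\sigma(a)\in K(\xi),
\]
where $\sigma(\partial_i)=\xi_i$. We write $|\xi|^2=\sum_i\xi_i^2$. If $\ord q\le k$, let $\sigma_k(q)$ be $\sigma(q)$ when $\ord q=k$, and $0$ otherwise. For matrices we apply $\sigma_k$ to each entry. These symbols are additive and multiplicative, so commutators lose one order. Moreover, for $\ord q\le k$,
\begin{equation}\label{eq:comm}
\ord\dot q\le k,\qquad\sigma_{k+1}([\Delta,q])=2\cX\sigma_k(q),\qquad\cX=\sum_i\xi_i\partial_i .
\end{equation}
Here $\partial_i$ acts on $K(\xi)$ through the coefficients. For $q\in\cA$, \eqref{eq:comm} is the Leibniz rule. It extends to $\cQ$ because every derivation $\mathcal D$ satisfies $\mathcal D(a^{-1})=-a^{-1}(\mathcal Da)a^{-1}$.

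The following lemma says that two evolutions that produce the same signal must share every mode visible in it.

\begin{lemma}\label{lem:modes}
Let $Y\in\cM^m$ and $Y'\in\cM^{m'}$ satisfy $\partial_tY=EY$ and $\partial_tY'=E'Y'$, where $E,E'$ are matrices over $\cQ$ of order at most $s$, with $s\ge1$. Suppose that the entries of $Y$ are $\cQ$-linearly independent, and that $Y_1$ lies in the $\cQ$-span of the entries of $Y'$. If $\sigma_s(E)e=\zeta e$ over the algebraic closure of $K(\xi)$, with $e_1\ne0$, then $\zeta$ is an eigenvalue of $\sigma_s(E')$.
\end{lemma}
\begin{proof}
Let $\chi(\zeta)=\sum_j\chi_j\zeta^j$ be the characteristic polynomial of $\sigma_s(E')$. The coefficient $\chi_j$ is homogeneous of degree $s(m'-j)$ in $\xi$. Choose $q_j\in\cQ$ with symbol $\chi_j$, taking $q_j=0$ if $\chi_j=0$, and let $T=\sum_jq_j\partial_t^j$.

For a row $r$ of order at most $k$, we have $\partial_t(rY)=(\dot r+rE)Y$. Hence $T(rY)=\tilde rY$, where $\tilde r$ has order at most $k+sm'$ and
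\[
\sigma_{k+sm'}(\tilde r)=\sigma_k(r)\,\chi(\sigma_s(E)).
\]
The same calculation applies to $Y'$. In that case the symbol vanishes by the Cayley--Hamilton theorem, so the order increases by at most $sm'-1$. It follows that
\[
T^lY_1=r_lY=r_l'Y',\qquad\sigma_{lsm'}(r_l)=(1,0,\dots,0)\,\chi(\sigma_s(E))^l,\qquad\ord r_l'\le l(sm'-1)+C .
\]
Fix a $\cQ$-linear projection of $\cM$ onto the span of $Y$. It maps $Y'$ to $BY$ for some fixed matrix $B$. By independence, $r_l=r_l'B$. Thus $\sigma_{lsm'}(r_l)=0$ for large $l$. Applying this row to $e$ gives $\chi(\zeta)^le_1=0$.
\end{proof}

\subsection{PINNs}\label{sec:pinn}
In each application, a candidate $U^*$ for the state has a vector of residuals $\res$. It consists of PDE residuals of order at most two and of the misfit with the exact data. We write
\[
\delta=\|\res\|_{L^2(\dom)} .
\]
If $\|U^*\|_{C^m}\le M$, then $\res$ is bounded in $C^{m-2}$. Sobolev embedding and interpolation give, for $m>n+d+5$,
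\begin{equation}\label{eq:interp}
\|\res\|_{C^{n+2}}\le C\|\res\|_{H^{n+d+3}}\le C\delta^{\,1-\frac{n+d+3}{m-2}} .
\end{equation}

A PINN is a candidate $U_\theta$ given by a neural network with a smooth activation function. Unknown physical constants are included among its parameters $\theta$. As in \cite{MM}, the training points $z_1,\dots,z_N\in\dom$ and weights $w_i>0$ come from a quadrature rule. We assume that, for some $\ell$ and $\alpha>0$,
\begin{equation}\label{eq:quad}
\Big|\int_\dom g\,dz-\sum_iw_ig(z_i)\Big|\le C_q\|g\|_{C^\ell}N^{-\alpha}.
\end{equation}
Let $e_i$ be the measurement error at $z_i$, placed in the data components of the residual vector. The loss function is
\[
J(\theta)=\sum_iw_i\,|\res_\theta(z_i)-e_i|^2 .
\]
It has no initial or boundary terms. For the trained network $U^*=U_{\theta^*}$, define the training error, the noise level and the total defect by
\[
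\er_T=J(\theta^*)^{1/2},\qquad\er_{\rm noise}=\Big(\sum_iw_i|e_i|^2\Big)^{1/2},\qquad\er=\er_T+\er_{\rm noise}+N^{-\alpha/2}.
\]

\subsection{An abstract estimate on the generalization error}
The last step is the argument of \cite{MM}.

\begin{lemma}\label{lem:gen}
Let $\|U^*\|_{C^m}\le M$ with $m\ge\ell+2$. Then $\delta\le C\er$. In particular, any bound $\er_G\le C\delta^\tau$ on a generalization error $\er_G$ implies $\er_G\le C'\er^\tau$.
\end{lemma}
\begin{proof}
The function $|\res|^2$ is bounded in $C^\ell$. By \eqref{eq:quad} and the triangle inequality, $\delta^2\le(\er_T+\er_{\rm noise})^2+CN^{-\alpha}$.
\end{proof}

\section{The Navier--Stokes equations with a passive scalar}\label{sec:3}
\subsection{The underlying inverse problem}
Let $d\ge2$, $\nu>0$ and $\kappa\ge0$, and consider
\begin{gather}
\partial_tu+u\cdot\nabla u+\nabla p-\nu\Delta u=f,\qquad\dv u=0,\label{eq:ns}\\
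\partial_tc+u\cdot\nabla c-\kappa\Delta c=0 .\label{eq:c}
\end{gather}
The force $f$ and the concentration $c$ are known in $\dom$. A candidate consists of smooth functions $u^*,p^*,c^*$ and constants $\nu^*>0$, $\kappa^*\ge0$. Its residuals are
\begin{equation}\label{eq:resns}
\begin{aligned}
\res_u&=\partial_tu^*+u^*\cdot\nabla u^*+\nabla p^*-\nu^*\Delta u^*-f,&\qquad\res_{\rm div}&=\dv u^*,\\
\res_c&=\partial_tc^*+u^*\cdot\nabla c^*-\kappa^*\Delta c^*,&\res_d&=c^*-c .
\end{aligned}
\end{equation}
We call it \emph{$(m,M)$-admissible} if $\|(u^*,p^*,c^*)\|_{C^m}$, $\nu^*$, $1/\nu^*$ and $\kappa^*$ are at most $M$.

Non-degenerate dye fields arise from arbitrarily small perturbations of the initial dye. Let $D$ be the torus or, if $\kappa>0$, a smooth bounded domain. Let $u$ be smooth on $[0,T]\times\overline D$, let $\cdom\subset(0,T]\times D$, and let $\bar c$ be any smooth solution of \eqref{eq:c}. Write $S(t,s)$ for the propagator of \eqref{eq:c}, with zero Dirichlet conditions if $D$ has a boundary. On the torus, let the $\psi_j$ be nonzero multiples of all the real Fourier modes. In a domain, let $\psi_j\in C_c^\infty(D)$ have dense span in $L^2(D)$. In both cases assume $\sum_j\|\psi_j\|_{C^k}<\infty$ for every $k$.

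\begin{lemma}\label{lem:dye}
If the $a_j$ are independent and uniform on $[-1,1]$, then $c=\bar c+\sum_ja_jS(\cdot,0)\psi_j$ is non-degenerate.
\end{lemma}
\begin{proof}
We check the spanning condition of Lemma \ref{lem:nd} at $(t,x)$. If $\kappa=0$, then $S(t,0)$ is an automorphism of $C^\infty(D)$, and the $\psi_j$ have dense span in this space.

Let $\kappa>0$ and $0<s<t$. Backward uniqueness for the adjoint equation \cite{LM} shows that $S(s,0)$ has dense range in $L^2$. By interior regularity, the derivatives of $S(t,s)\psi$ at $x$ depend continuously on $\psi\in L^2$. Subspaces of $\R^k$ are closed, so the span in Lemma \ref{lem:nd} contains the vector of these derivatives for every $\psi\in C_c^\infty(D)$. Letting $s\uparrow t$, it contains the vector of derivatives of $\psi$ at $x$, which is arbitrary.
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:ns}
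There are $m_0\in\mathbb N$ and $\tau_0>0$, depending only on $d,\nu,\kappa$, with the following property. Let $(u,p)$ be any smooth solution of \eqref{eq:ns} on $\cdom$, and let $c$ be a non-degenerate random solution of \eqref{eq:c}. Then the following hold almost surely.
\begin{enumerate}
\item[(i)] If the residuals of a candidate vanish on a nonempty open subset of $\dom$, then $u^*=u$ on that set and $\kappa^*=\kappa$.
\item[(ii)] For every $M$ there is a constant $C$ such that all $(m_0,M)$-admissible candidates satisfy
\begin{equation}\label{eq:stab}
\|u^*-u\|_{L^\infty}+|\kappa^*-\kappa|\le C\delta^{\tau_0}.
\end{equation}
If $\nu^*=\nu$, or if $\curl\Delta u\not\equiv0$ in $\dom$, the same bound holds for $|\nu^*-\nu|+\|\nabla p^*-\nabla p\|_{L^\infty}$.
\item[(iii)] Suppose that $\nu\ne\kappa$. For candidates with $\nu^*=\nu$, part (ii) holds with any $\tau\in(0,1)$ in place of $\tau_0$, provided that $m_0$ is replaced by a sufficiently large $m=m(d,\nu,\kappa,\tau)$.
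\end{enumerate}
The constant $C$ may depend on $\dom$, on the true solution and on $m,M$, but not on the candidate.
\end{theorem}

To apply the framework, we introduce a scale $\eps$ and write
\[
u^*=v=u+\eps W,\qquad\nu^*=\mu=\nu+\eps\beta,\qquad\kappa^*=\kappa+\eps\lambda .
\]
We take $\Bbbk_0=\Q(\nu,\kappa)$, $h=u$, $\varphi=c$ and $V=(W,\eps,\beta,\lambda)$. The system $\cG=0$ consists of \eqref{eq:c}, the equation $\dv u=0$, the vanishing of all first derivatives of $\eps,\beta,\lambda$, and
\begin{equation}\label{eq:W}
\begin{gathered}
\curl\big(\partial_tW+v\cdot\nabla W+W\cdot\nabla u-\mu\Delta W-\beta\Delta u\big)=0,\\
\dv W=0,\qquad W\cdot\nabla c-\lambda\Delta c=0 .
\end{gathered}
\end{equation}

The case $\mu=\kappa$ needs an additional lemma. Call an element of a differential field \emph{differentially algebraic} over a subfield if its spatial derivatives are algebraically dependent over that subfield. We use two standard facts \cite[Chapter II, \S8]{Ko}. The elements that are differentially algebraic over $\Q$ form a field, closed under $\partial_1,\dots,\partial_d$. An element that is differentially algebraic over this field belongs to it.

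\begin{lemma}\label{lem:darboux}
Let $b\in K^d$ satisfy $\dv b=0$. If $\cX g=(b\cdot\xi)\,g$ for some nonzero $g\in K(\xi)$, then the entries of $b$ are differentially algebraic over $\Q$.
\end{lemma}
\begin{proof}
Derivations extend uniquely to the algebraic closure, so we may take $K$ algebraically closed. Choose a basis of $\Q^d$ at whose vectors neither the numerator nor the denominator of $g$ vanishes. For two distinct basis vectors $e,e'$, restrict $g$ to the line $\xi=se+e'$ and factor it:
\[
g=g_0\prod_j(s-f_j)^{m_j}.
\]
Here $g_0\ne0$, the $f_j\in K$ are distinct, and the $m_j$ are nonzero integers. On this line $\cX=s\partial_e+\partial_{e'}$, and the hypothesis reads
\[
s\,b\cdot e+b\cdot e'=\frac{s\partial_eg_0+\partial_{e'}g_0}{g_0}-\sum_jm_j\frac{s\partial_ef_j+\partial_{e'}f_j}{s-f_j}.
\]
The left side has no poles. Hence each $f_j$ solves the Burgers equation $f_j\partial_ef_j+\partial_{e'}f_j=0$, and is differentially algebraic. The last fraction then equals $\partial_ef_j$. Comparing coefficients of $s$ gives
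\[
b\cdot e=\frac{\partial_eg_0}{g_0},\qquad b\cdot e'=\frac{\partial_{e'}g_0}{g_0}-\sum_jm_j\partial_ef_j .
\]
Therefore $\partial_e(b\cdot e')-\partial_{e'}(b\cdot e)=-\sum_jm_j\partial_e^2f_j$. As this holds for all pairs of basis vectors, every entry of $\curl b$ is differentially algebraic. So is $\Delta b_k=\sum_i\partial_i(\partial_ib_k-\partial_kb_i)$, and hence so is $b_k$.
\end{proof}

\begin{lemma}\label{lem:H}
The system $\cG$ satisfies Assumption \ref{ass:H} with
\[
\Lambda=\big((\mu-\kappa)W,\ (\mu-\kappa)\lambda,\ \eps\mu W,\ \eps\mu\lambda\big).
\]
\end{lemma}
\begin{proof}
Let $c$ be generic and suppose that $(W,\lambda)\ne0$. We must show that $\mu=\kappa$ and $\eps\mu=0$.

\medskip\noindent\emph{Step 1: linearization.} Put $\gamma=\dd c$ and $y=\dd W$ in $\cM$. Then $\gamma\ne0$, while $\dd u,\dd\eps,\dd\beta,\dd\lambda$ vanish. The operator $a=W\cdot\nabla-\lambda\Delta\in\cA$ is nonzero. Applying $\dd$ to the equations gives
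\begin{equation}\label{eq:lin}
\partial_t\gamma=(\kappa\Delta-u\cdot\nabla)\gamma,\qquad\dv y=0,\qquad\nabla c\cdot y+a\gamma=0 .
\end{equation}
It also gives $\curl(\partial_ty-\mu\Delta y+Z)=0$, where $Z=v\cdot\nabla y+y\cdot\nabla v$. On curl-free vectors, $\Delta=\nabla\dv$. Hence
\begin{equation}\label{eq:leray}
\partial_ty=\mu\Delta y-Z+\Delta^{-1}\nabla\dv Z .
\end{equation}
Since $v$ and $y$ are divergence-free, $\dv Z=2\sum_{i,j}(\partial_iv_j)\partial_jy_i$, which is of first order in $y$. Thus
\begin{equation}\label{eq:y}
\partial_ty=\Pi y+E_0y,\qquad\Pi=\mu\Delta-v\cdot\nabla,\qquad\ord E_0\le0 .
\end{equation}

\medskip\noindent\emph{Step 2: principal symbols.} By \eqref{eq:lin}, $\gamma=-a^{-1}(\nabla c\cdot y)$. Apply Lemma \ref{lem:modes} with $Y=\gamma$, $Y'=y$ and $s=2$. It shows that $\kappa|\xi|^2$ is an eigenvalue of $\mu|\xi|^2I$, so $\mu=\kappa$.

\medskip\noindent\emph{Step 3: the next order.} Suppose that $\eps\mu\ne0$. Let $s=\ord a$ and $\gamma'=\partial_1^s\gamma\ne0$. Conjugation by $\partial_1^s$ changes $u\cdot\nabla$ by a term of order at most zero. Since $\mu=\kappa$, \eqref{eq:lin} and \eqref{eq:y} show that $Y=(y,\gamma')$ satisfies
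\[
\partial_tY=\Pi Y+E_1Y,\qquad\ord E_1\le1,\qquad\sigma_1(E_1)=\diag(0,\dots,0,\eps W\cdot\xi).
\]
Let $\mathcal I$ be the left $\cQ$-space of rows $r\in\cQ^{d+1}$ with $rY=0$. Let $\Sigma\subset K(\xi)^{d+1}$ be the $K(\xi)$-span of their principal symbols $\sigma_{\ord r}(r)$. Rows with independent principal symbols are $\cQ$-linearly independent, as one sees from the top-order part of a relation. Since $Y\ne0$, it follows that $\dim\Sigma\le d$.

If $r\in\mathcal I$ has order $k$, then $\dot r+r\Pi+rE_1-\Pi r$ also belongs to $\mathcal I$. By \eqref{eq:comm}, this row has order at most $k+1$, and its symbol of that order is $-2\mu\cX\sigma_k(r)+\sigma_k(r)\sigma_1(E_1)$. By the Leibniz rule, $\Sigma$ is therefore invariant under the map
\begin{equation}\label{eq:transport}
(\pi,\omega)\longmapsto\big(\cX\pi,\ \cX\omega-(b\cdot\xi)\,\omega\big),\qquad b=\frac{\eps W}{2\mu},
\end{equation}
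where $\pi\in K(\xi)^d$ and $\omega\in K(\xi)$.

By \eqref{eq:lin}, $\Sigma$ contains $(\xi,0)$ and $(\nabla c,\sigma(a)\xi_1^{-s})$. By invariance, its projection onto the first $d$ components contains
\[
\xi,\quad\nabla c,\quad\cX\nabla c,\quad\dots,\quad\cX^{d-2}\nabla c .
\]
At $\xi=(1,0,\dots,0)$, the determinant of these vectors is $\det(\partial_1^j\partial_ic)$, with $2\le i\le d$ and $0\le j\le d-2$. Its entries are distinct derivatives of the generic element $c$, so it is nonzero. The projection is thus onto.

Since $\dim\Sigma\le d$, the space $\Sigma$ is a graph $\{(\pi,\pi\cdot g)\}$ for some $g\in K(\xi)^d$. We have $g\ne0$, because $\nabla c\cdot g=\sigma(a)\xi_1^{-s}$. Apply \eqref{eq:transport} with $\pi$ the $i$-th coordinate vector and $\omega=g_i$. The image lies in the graph and its first $d$ components vanish, so
\[
\cX g_i=(b\cdot\xi)\,g_i\qquad\text{for all } i .
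\]
By Lemma \ref{lem:darboux}, the entries of $b$ are differentially algebraic over $\Q$. So are the constants $\eps,\mu,\lambda$, and hence the coefficients of $a$. The nontrivial equation $ac=0$ now makes $c$ differentially algebraic over $\Q$. This contradicts genericity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ns}]
Let $n$ be the integer given by Theorem \ref{thm:abs} and Lemma \ref{lem:H}. Put $w=u^*-u$. Subtracting the exact equations from \eqref{eq:resns} gives
\begin{align}
\partial_tw+u^*\cdot\nabla w+w\cdot\nabla u-\nu^*\Delta w-(\nu^*-\nu)\Delta u+\nabla(p^*-p)&=\res_u,\label{eq:diff}\\
w\cdot\nabla c-(\kappa^*-\kappa)\Delta c&=\res_c-(\partial_t+u^*\cdot\nabla-\kappa^*\Delta)\res_d .\notag
\end{align}
For any constant $\eps>0$, let $(W,\beta,\lambda)=\eps^{-1}(w,\nu^*-\nu,\kappa^*-\kappa)$. Then
\begin{equation}\label{eq:GR}
|\cG|_{n,z}\le C\eps^{-1}|\res|_{n+2,z}.
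\end{equation}
With $\eps=1$, Theorem \ref{thm:abs} yields the pointwise estimate
\begin{equation}\label{eq:point}
\nu^*\big(|w(z)|+|\kappa^*-\kappa|\big)\le C|\res|_{n+2,z}^{1/n},
\end{equation}
which proves (i).

Write $e=\|w\|_{L^\infty}+|\kappa^*-\kappa|$ and $\varrho=\|\res\|_{C^{n+2}}$. For $(m,M)$-admissible candidates, interpolation gives
\begin{equation}\label{eq:wk}
\|w\|_{C^k}\le Ce^{1-k/m},\qquad k\le m .
\end{equation}
With $m_0=2(n+d+4)$, \eqref{eq:point} and \eqref{eq:interp} give $e\le C\delta^{1/(2n)}$. By \eqref{eq:diff},
\begin{equation}\label{eq:press}
\|\nabla(p^*-p)-(\nu^*-\nu)\Delta u\|_{C^1}\le C\big(\varrho+\|w\|_{C^3}\big).
\end{equation}
If $\nu^*=\nu$, this bounds the pressure error. If $\curl\Delta u\neq0$ at some point, taking the curl there first bounds $|\nu^*-\nu|$, and the pressure bound follows. As $\delta$ is bounded on admissible candidates, (ii) holds with $\tau_0=1/(4n)$.

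For (iii) we have $\beta=0$ and $\mu=\nu\ne\kappa$. Choose $\eps=\|w\|_{C^n}+|\kappa^*-\kappa|$, which we may assume to be positive. Then $|V|_{n,z}$ is still bounded. The first two entries of $\Lambda$, together with \eqref{eq:GR} and \eqref{eq:wk}, give
\[
(e/\eps)^n\le C\varrho/\eps,\qquad\eps\le Ce^{1-n/m}.
\]
Hence $e^{1+n(n-1)/m}\le C\varrho$. Combining this with \eqref{eq:interp}, \eqref{eq:wk} and \eqref{eq:press}, we obtain exponents that tend to one as $m\to\infty$.
\end{proof}

\begin{remark}\label{rem:sharp}
Three of the restrictions in the theorem cannot be dropped.
\begin{itemize}
\item Some genericity is necessary, even if $\nabla c$ never vanishes. The dye $c=x_d$ is compatible with every constant velocity orthogonal to the $x_d$-axis.
\item Part (iii) fails for $\nu=\kappa$. Let $u=f=0$, let $c$ be a non-degenerate solution of the heat equation, and let $B\ne0$ be a constant antisymmetric matrix. Take $u^*=\eps B\nabla c$, $p^*=0$, $c^*=c$ and the true constants. The only nonzero residual is $\res_u=\eps^2(B\nabla c\cdot\nabla)B\nabla c$, while the error is of order $\eps$. So no exponent above $1/2$ is possible.
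\item If $\Delta u$ is a gradient, a change of viscosity can be absorbed into the pressure.
\end{itemize}
\end{remark}

\subsection{PINNs and estimates on the generalization error}
We train a network $(u_\theta,p_\theta,c_\theta)$ as in Section \ref{sec:pinn}, with the residuals \eqref{eq:resns}. The constants $\nu^*,\kappa^*$ may be prescribed or trained. This is the method of \cite{RYK}, with concentration data only.

\begin{corollary}\label{cor:ns}
In the setting of Theorem \ref{thm:ns}, almost surely, every $(m,M)$-admissible PINN with $m\ge\max\{m_0,\ell+2\}$ satisfies
\[
\er_G:=\|u^*-u\|_{L^\infty(\dom)}\le C\big(\er_T+\er_{\rm noise}+N^{-\alpha/2}\big)^{\tau_0}.
\]
If $\nu^*=\nu$, the same bound holds for the error in the pressure gradient. If moreover $\nu\ne\kappa$, then $\tau_0$ can be replaced by any $\tau\in(0,1)$, for $m$ sufficiently large. The constant is independent of $N$ and of the size of the network.
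\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:ns} with Lemma \ref{lem:gen}.
\end{proof}

\section{The Boussinesq equations}\label{sec:4}
\subsection{The underlying inverse problem}
Now $c$ is a temperature, which acts on the fluid through a constant buoyancy vector $\mathbf b\in\R^d$. We couple \eqref{eq:c} with
\begin{equation}\label{eq:bq}
\partial_tu+u\cdot\nabla u+\nabla p-\nu\Delta u=f+c\,\mathbf b,\qquad\dv u=0 .
\end{equation}
We assume that $f$, $\mathbf b$ and $\nu,\kappa>0$ are known. The residuals are those in \eqref{eq:resns}, with $\nu^*=\nu$, $\kappa^*=\kappa$ and with $f+c^*\mathbf b$ in place of $f$.

The scalar can no longer be varied with the flow held fixed, so we perturb the whole initial state. Take any smooth solution on $[0,T]\times\mathbb T^d$, and let $\cdom\subset(0,T]\times\mathbb T^d$. Add $\sum_ja_j\psi_j$ to the initial value of $(u,c)$, with $a_j$ as in Lemma \ref{lem:dye}. The $\psi_j$ are nonzero multiples of the elements of a real Fourier basis of the states with divergence-free velocity. We take the multiples so small that $\sum_j\|\psi_j\|_{C^k}<\infty$ for all $k$ and that all perturbed solutions remain smooth on $[0,T]$.

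\begin{theorem}\label{thm:bq}
Let $d\ge2$ and $\nu\ne\kappa$. For every $\tau\in(0,1)$ there is an integer $m$ such that the following holds almost surely. For every $M$ there is a constant $C$ such that all $(m,M)$-admissible candidates satisfy
\[
\|u^*-u\|_{L^\infty}+\|\nabla p^*-\nabla p\|_{L^\infty}\le C\delta^\tau .
\]
Moreover, $u^*=u$ on every open subset of $\dom$ on which the residuals vanish.
\end{theorem}
\begin{proof}
Take $h=f$, $\varphi=(c,u_2,\dots,u_d)$, $V=(u_1,W,\eps)$ and $\Lambda=W$. Let $\cG$ be the system of Section \ref{sec:3} with $\beta=\lambda=0$, together with the curl of the momentum equation in \eqref{eq:bq}.

We first check non-degeneracy. Smooth solutions depend in a continuously differentiable way on their data, and the derivatives in $a_j$ solve the linearized equations. These differ from the Stokes and heat equations by first-order terms with smooth coefficients. The proof of Lemma \ref{lem:dye} therefore applies, with divergence-free test velocities. The components $2,\dots,d$ of such a velocity have arbitrary Taylor polynomials, as the fields $(-\sum_{i\ge2}\partial_i\chi_i,\partial_1\chi_2,\dots,\partial_1\chi_d)$ show. So $\varphi$ is non-degenerate.

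Next we verify Assumption \ref{ass:H}. If $\varphi$ is generic, then $Y=(\dd c,\dd u_2,\dots,\dd u_d)$ has independent entries. We have $\dd u_1=-\partial_1^{-1}\sum_{i\ge2}\partial_i\,\dd u_i$, which is of order zero in $Y$. Linearizing, and solving for the time derivative as in \eqref{eq:leray}, we get $\partial_tY=EY$ with
\[
\sigma_2(E)=|\xi|^2\diag(\kappa,\nu,\dots,\nu).
\]
In the same way, $(\partial_t-\nu\Delta)\,\dd W$ and $(\partial_t-\nu\Delta)\,\dd u$ are of order at most one in $(\dd W,\dd u,\dd c)$.

Suppose that $W\ne0$. Then $\dd c=-(W\cdot\nabla)^{-1}(\nabla c\cdot\dd W)$ is of order $-1$ in $\dd W$. Thus $Y'=(\dd W,\dd u)$ solves a closed system with $\sigma_2(E')=\nu|\xi|^2I$. Lemma \ref{lem:modes} gives $\kappa=\nu$, a contradiction.

The rest is the proof of Theorem \ref{thm:ns}(i) and (iii). The only change is an extra term $\res_d\mathbf b$ on the right of \eqref{eq:diff}.
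\end{proof}

\subsection{Estimates on the generalization error}
By Lemma \ref{lem:gen}, in the setting of Theorem \ref{thm:bq} and with $m\ge\ell+2$, every admissible PINN trained on the temperature alone satisfies
\[
\|u^*-u\|_{L^\infty}+\|\nabla p^*-\nabla p\|_{L^\infty}\le C\big(\er_T+\er_{\rm noise}+N^{-\alpha/2}\big)^\tau .
\]

\section{The compressible Euler equations}\label{sec:5}
\subsection{The underlying inverse problem}
A smooth flow $U=(\rho,u,p)$ of an ideal gas, with $\rho,p>0$ and known adiabatic exponent $\Gamma>1$, satisfies
\begin{equation}\label{eq:eu}
\partial_t\rho+\dv(\rho u)=0,\qquad\rho(\partial_tu+u\cdot\nabla u)+\nabla p=0,\qquad\partial_tp+u\cdot\nabla p+\Gamma p\dv u=0 .
\end{equation}
We observe only $\nabla\rho$ in $\dom$. The residuals of a smooth candidate $U^*$ are the left sides of \eqref{eq:eu}, evaluated at $U^*$, and $\nabla\rho^*-\nabla\rho$. As in Section \ref{sec:4}, let $U$ be obtained from any smooth solution on $[0,T]\times\mathbb T^d$ by adding a sufficiently small random Fourier series to its initial value. Here we use all modes in all $d+2$ components.

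\begin{theorem}\label{thm:eu}
Let $d\ge1$. There are $m_0\in\mathbb N$ and $\tau_0>0$, depending only on $d$ and $\Gamma$, such that the following holds almost surely. For every $M$ there is a constant $C$ such that
\[
\|U^*-U\|_{L^\infty}\le C\delta^{\tau_0}
\]
whenever $\|U^*\|_{C^{m_0}}\le M$ and $\rho^*\ge1/M$. Moreover, $U^*=U$ on every open subset of $\dom$ on which $\rho^*>0$ and the residuals vanish.
\end{theorem}
\begin{proof}
Take $\varphi=U$, $V=U^*$, no function $h$, and $\Lambda=\rho^*(U^*-U)$. Let $\cG=0$ consist of \eqref{eq:eu} for both states and of $\nabla\rho^*=\nabla\rho$. The linearized equations are symmetrizable hyperbolic, so their propagator is an automorphism of $C^\infty(\mathbb T^d)$. By Lemma \ref{lem:nd}, $\varphi$ is non-degenerate.

To verify Assumption \ref{ass:H}, let $U$ be generic and $\rho^*\ne0$. Put $Y=\dd U$ and $Y'=\dd U^*$. Since $\partial_1(\rho^*-\rho)=0$, we have $Y_1=Y_1'$ in $\cM$. Both vectors solve first-order systems, with
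\[
\sigma_1(E)=-(u\cdot\xi)I-\begin{pmatrix}0&\rho\xi^{\top}&0\\0&0&\xi/\rho\\0&\Gamma p\,\xi^{\top}&0\end{pmatrix}
\]
and the starred analogue for $E'$. Choose square roots $\omega$ and $\omega^*$ of $\Gamma p|\xi|^2/\rho\neq0$ and $\Gamma p^*|\xi|^2/\rho^*$. The matrix $\sigma_1(E)$ has the eigenvectors
\[
(1,0,0)\qquad\text{and}\qquad\big(\rho,\ \pm\omega\xi/|\xi|^2,\ \Gamma p\big).
\]
Their first entries are nonzero, and their eigenvalues $-u\cdot\xi$ and $-u\cdot\xi\mp\omega$ are distinct. By Lemma \ref{lem:modes}, all three are eigenvalues of $\sigma_1(E')$. The only eigenvalues of that matrix are $-u^*\cdot\xi$ and $-u^*\cdot\xi\mp\omega^*$, so the two triples agree. Comparing their sums gives $u^*=u$, and then $p^*/\rho^*=p/\rho$.

The difference $a=\rho^*-\rho$ now satisfies $\nabla a=0$ and $\partial_ta+a\dv u=0$. Applying $\partial_1$ gives $a\,\partial_1\dv u=0$, so $a=0$ by genericity. Hence $U^*=U$.

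Theorem \ref{thm:abs} and \eqref{eq:interp} now give both assertions, with $m_0=2(n+d+4)$ and $\tau_0=1/(2n)$.
\end{proof}

\subsection{Estimates on the generalization error}
In the setting of Theorem \ref{thm:eu}, consider a PINN trained on the density gradient alone. Suppose that $\rho^*\ge1/M$ and $\|U^*\|_{C^m}\le M$, with $m\ge\max\{m_0,\ell+2\}$. Lemma \ref{lem:gen} gives
\[
\|U^*-U\|_{L^\infty}\le C\big(\er_T+\er_{\rm noise}+N^{-\alpha/2}\big)^{\tau_0}.
\]
Thus, for generic smooth flows, pressure measurements such as those used in \cite{MJK} are not needed for identifiability.

\section{Discussion}\label{sec:6}
The theory of \cite{MM} reduces the analysis of PINNs for an inverse problem to a conditional stability estimate. We have proved such estimates, for generic smooth states, in three nonlinear problems in which the velocity is never observed. The underlying inequality \eqref{eq:point} is pointwise. Finitely many derivatives of a generic dye and of the force at one point determine the velocity at that point. This explains why such a reconstruction can do without the geometry of the container and the boundary conditions.

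The results have the following limitations.
\begin{itemize}
\item The integer $n$ comes from a compactness argument. We have no explicit values for $m_0$, $\tau_0$ or $C$, and no control of their dependence on the Reynolds number. One should expect $C$ to be large near degenerate configurations such as the first one in Remark \ref{rem:sharp}.
\item The statements hold almost surely. They do not certify a particular data set.
\item The network must be bounded in $C^m$. This has to be imposed during training or checked afterwards. As in \cite{MM}, we do not estimate the training error reached by an optimizer.
\item We do not treat windows that contain shocks, the Boussinesq equations with $\nu=\kappa$, or a passive scalar in an inviscid incompressible fluid.
\end{itemize}
An explicit value of $n$ for $d=3$, with a non-degeneracy condition that can be checked on data, would turn these estimates into computable error bounds.

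\end{document}
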